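# THE BEST CONSTANT FOR NEWTON'S METHOD WITH LEAST-NORM CORRECTIONS UNDER HÖLDER CONTINUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Newton's method with corrections of least norm, assumed to exist, for an operator between real Banach spaces. The derivative is onto at the starting point and Hölder continuous with exponent $0<p<1$. We prove that the largest Kantorovich constant guaranteeing convergence in this class is the threshold of the classical majorizing sequence, and that it is less than $1/2$. Up to this constant the majorant error bounds are attained. Beyond it the method can fail in finite dimensions, even when the corrections are unique. These examples have non-injective derivatives. If the domain space is uniformly convex, a strictly larger constant suffices.

## INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, and consider the equation
$$F(x)=0\tag{1}$$
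for a differentiable operator $F$ from a ball of $X$ into $Y$. When the derivative is onto but not one-to-one, the Newton equations
$$F'(x_n)\Delta_n=-F(x_n),\qquad x_{n+1}=x_n+\Delta_n\tag{2}$$
do not determine the corrections $\Delta_n$. Altman [2] chooses corrections of least norm. We call any sequence obtained in this way an *Altman sequence*. In Euclidean spaces this is the Moore–Penrose iteration [3]. For other norms and Lipschitz derivatives, see [4].

Argyros [1] proved convergence when $F'$ is Hölder continuous with constant $c$ and exponent $p$. His hypotheses restrict $h=B_0ck_0^p$, where $B_0$ bounds the inverse of $F'(x_0)$ modulo its kernel and $k_0$ bounds the first correction. They include
$$h^p\le(1+p)^p(1-h)^{1+p}.\tag{3}$$

More is known for invertible derivatives. Vertgeim [5] obtained a solution for $h\le(p/(1+p))^p$ by the modified Newton method. The gap between this bound and those for Newton's method was narrowed in [6–9]; it is called "terra incognita" in [7]. For instance, Cianciaruso and De Pascale [8] require
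$$h\le\big(1+p^{p/(1-p)}\big)^{p-1}\big(p/(1+p)\big)^p,\tag{4}$$
and they weaken this further in [9]. These papers estimate the scalar sequence (5) below. Other refinements, such as [10], use additional data, for example center-Hölder constants.

We determine exactly how far the theorem of [1] can be extended for $0<p<1$. Let $h_*(p)$ be the convergence threshold of (5). Theorem 1 gives convergence for $h\le h_*(p)$ by the standard majorant argument. Our main contributions are the following.

* Theorem 2 shows that the constant $h_*(p)$ and all the error bounds of Theorem 1 are optimal over real Banach spaces. Since $h_*(p)<1/2<(p/(1+p))^p$, neither Kantorovich's condition nor Vertgeim's suffices for Altman's iteration.
* Theorem 3 gives superlinear convergence beyond $h_*(p)$ whenever $X$ is uniformly convex. No estimate of the sequence (5) started from $h$ can reach this range.

The examples in Theorem 2 use the kernel of the derivative. We make no claim about the best constant for invertible derivatives.

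Throughout, $0<p<1$ and $q=1+p$. We write $S(x_0,r)$ for the closed ball. For a bounded linear operator $L$ from $X$ onto $Y$, let $\beta(L)$ be the norm of the inverse of the induced operator $X/\ker L\to Y$.

**Definition 1.** For positive $B_0,k_0,c,r$ we consider these conditions:

(a) $F'(x_0)$ is onto and $\beta(F'(x_0))\le B_0$;

(b) $\|x_1-x_0\|\le k_0$;

(c) $F$ is Fréchet differentiable on $S(x_0,r)$, and $\|F'(x)-F'(y)\|\le c\|x-y\|^p$ there;

(d) if $x\in S(x_0,r)$ and $F'(x)$ is onto, then $F'(x)\Delta=-F(x)$ has a solution of least norm.

We put $h=B_0ck_0^p$ and $r_0=(B_0c)^{-1/p}$.

Condition (d) is automatic in reflexive spaces. Unlike [1], we assume surjectivity only at $x_0$. We use two standard lemmas; see [1, 2].

**Lemma 1.** If $L$ is onto and $\beta(L)\|L-L_1\|<1$, then $L_1$ is onto and
$$\beta(L_1)\le\frac{\beta(L)}{1-\beta(L)\|L-L_1\|}.$$

**Lemma 2.** Under (c), $\|F(y)-F(x)-F'(x)(y-x)\|\le c\|y-x\|^q/q$ for $x,y\in S(x_0,r)$.

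## MAIN RESULTS

**Definition 2.** The *orbit* of a pair $(t_j,s_{j-1})$ of positive numbers is defined, for $n\ge j$ and as long as $t_n<1$, by
$$b_n=1-t_n^p,\qquad s_n=\frac{s_{n-1}^q}{qb_n},\qquad t_{n+1}=t_n+s_n.\tag{5}$$
The pair is *admissible* if $t_n<1$ for all $n$. It is *safe* if moreover $t_\infty=\lim t_n<1$. We apply the same words to a number $h>0$ by taking $t_0=0$ and $t_1=s_0=h^{1/p}$. Let $h_*=h_*(p)$ be the supremum of the admissible $h$. Finally, put
$$u_n=\frac{q(1-t_n^p)}{s_{n-1}^p},\qquad N_n=\frac{t_n}{s_{n-1}}.\tag{6}$$

Thus $u_n=s_{n-1}/s_n$ when $t_n<1$. Each $t_n$ and $s_n$ is a continuous nondecreasing function of the starting pair.

**Lemma 3.**

(i) A pair is inadmissible if and only if $u_n\le1$ for some $n$. It is safe if and only if $u_{n+1}>u_n>1$ for some $n$. In particular, the safe pairs form an open set.

(ii) We have $0<h_*<1/2$. A number $h$ is admissible exactly when $h\le h_*$, and safe exactly when $h<h_*$.

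(iii) For $h=h_*$,
$$1-t_n\sim\frac1{pq}\big((1-p^2)n\big)^{-p/(1-p)}.\tag{7}$$

(iv) For $h\le h_*$ and $n\ge1$,
$$u_n>U(N_n),\qquad\text{where }\ U(N)=1+p\Big(\frac{N+1}2\Big)^{p-1}.\tag{8}$$

*Proof.* Put $\varepsilon=1-p$. From (5),
$$N_{n+1}=u_nN_n+1,\qquad u_{n+1}=u_n^q-qD_n,\qquad D_n=N_{n+1}^p-(N_{n+1}-1)^p.\tag{9}$$
Here $0<D_n\le1$, and $D_n$ is a decreasing function of $N_{n+1}$.

**Claim 1.** On an admissible orbit, $u_n>1$ and $N_n\to\infty$. Either $u_n\to1$ or the pair is safe.

If some $u_n\le1$, then (9) gives the same for all later indices, so $\sum s_n$ diverges. Hence $u_n>1$, $N_n\to\infty$ and $D_n\to0$. If $\limsup u_n>1$, then by (9) the $u_n$ eventually grow at least geometrically. The positive factors $b_{n+1}/b_n=1-qD_nu_n^{-q}$ then have a positive product, so $t_\infty<1$. This proves the claim.

The first assertion of (i) follows, since $t_n\ge1$ gives $u_n\le0$. If $u_{n+1}>u_n>1$, then $D_{n+1}<D_n$, and so $u_{n+2}>u_{n+1}$. By induction and Claim 1, the pair is safe. Conversely, $u_n\to\infty$ on a safe orbit. This proves (i).

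Small $h$ are safe, because $u_1=q(1-h)/h$ and $u_2\ge u_1^q-q$. By monotonicity, every $h<h_*$ is admissible. So is $h_*$: if $t_n(h_*)\ge 1$ at a first index $n$, then $s_n(h)\to\infty$ as $h\uparrow h_*$, which is impossible. By openness, $h_*$ is not safe. For $h<h_*$ we have $t_\infty(h)\le1-(h_*^{1/p}-h^{1/p})<1$. This proves (ii), except for $h_*<1/2$.

**Claim 2.** If an admissible orbit has $u_n\to1$, then
$$\omega_n:=(u_n-1)N_n^\varepsilon\to q.\tag{10}$$

Indeed, $N_{n+1}/N_n\to1$, and (9) gives
$$\omega_{n+1}-q=(q+o(1))(\omega_n-q)+o(1).$$
If (10) failed, $|\omega_n-q|$ would eventually grow geometrically. But $\omega_n=O(N_n^\varepsilon)$ grows subexponentially. This proves the claim.

For $h=h_*$, Claims 1 and 2 give $N_{n+1}-N_n\sim qN_n^p$, hence $N_n^\varepsilon\sim\varepsilon qn$. Since $p(1-t_n)\sim b_n\sim N_n^{-p}/q$, we obtain (7).

**Claim 3.** Suppose $N_n=1$ or $N_n\ge2+p$. If $1<u_n\le U(N_n)$, then $u_{n+1}\le U(N_{n+1})$.

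For fixed $N=N_n$, the difference $u_{n+1}-U(N_{n+1})$ increases with $u=u_n$. We may therefore assume
$$u=1+pz,\qquad z=M^{-\varepsilon},\qquad M=(N+1)/2.$$
Put $\theta=1/u\in[\frac12,1]$. Convexity of $x^{-\varepsilon}$ gives $D_n\ge p(uN+\frac12)^{-\varepsilon}$. After multiplication by $u^\varepsilon$, it suffices to prove
$$u^2\le\theta^{-\varepsilon}+p(\theta+N/2)^{-\varepsilon}+pq(N+\theta/2)^{-\varepsilon}.$$
We have $\theta+N/2\le(\theta+\frac12)M$, $\ 1-\theta=pz\theta$ and $x^{-\varepsilon}\ge1-\varepsilon(x-1)$. Hence the first two terms on the right add up to at least $1+pz(1+\varepsilon/2)$. Write $N+\theta/2=EM$, where $E=2-\nu/M$ and $\nu=1-\theta/2\in[\frac12,\frac34]$. It remains to show that
$$q/2+pz\le qE^{-\varepsilon}.\tag{11}$$

If $N=1$, then $z=1$ and $E=1+1/(2q)$. Thus $qE^{-\varepsilon}\ge q-\varepsilon/2=q/2+p$, as required.

Let $N\ge2+p$. Multiply (11) by $E^\varepsilon$ and use $x^\varepsilon\le1+\varepsilon(x-1)$. It then suffices that $q(E-1)+2p(E/M-1)\le1$, that is,
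$$p\,(4-M-2\nu/M)\le q\nu.\tag{12}$$
If $M\ge e$, then $M+2\nu/M>3$, and (12) follows from $p\le q/2$.

If $(3+p)/2\le M\le e$, then $z\ge e^{-\varepsilon}\ge p$, so $2\nu\ge(1+2p^2)/(1+p^2)$. Since $x+2\nu/x$ increases for $x\ge3/2$, we also have $M+2\nu/M\ge(3+p)/2+\nu$. Thus (12) follows from $p(5-p)\le2\nu(1+2p)$. This holds because
$$(1+2p^2)(1+2p)-p(5-p)(1+p^2)=(1-p)^3+p^4>0.$$
Claim 3 is proved.

Now let $h\le1/2$ be admissible. Then $u_1\ge q$, so $N_n\ge2+p$ for $n\ge2$. If (8) failed at one index, it would fail at all later ones by Claim 3. This would give $u_n\to1$ and $\limsup\omega_n\le2^\varepsilon p<q$, contrary to (10). So (8) holds. For $n=1$ it says that $h<1/2$. Hence $1/2$ is not admissible, and (ii) and (iv) follow. ∎

Part (i) decides in finitely many steps on which side of $h_*$ a given $h\ne h_*$ lies. We can now state the convergence theorem and its converse.

**Theorem 1.** Assume (a)–(d), $h\le h_*(p)$ and $r\ge r_0t_\infty$. Then Altman's iteration is well defined for every choice of least-norm corrections. The iterates stay in $S(x_0,r_0t_\infty)$ and converge to a solution $x^*$ of (1), with
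$$\|x_{n+1}-x_n\|\le r_0s_n,\qquad\|x^*-x_n\|\le r_0(t_\infty-t_n),\qquad n\ge0.\tag{13}$$
If $h<h_*(p)$, the R-order of convergence is at least $1+p$.

*Proof.* Replace $F$ by $x\mapsto(B_0/r_0)F(x_0+r_0x)$. Then $x_0=0$, $B_0=c=r_0=1$ and $k_0=s_0$. We use this normalization in the later proofs as well.

Suppose that (2) holds at index $n-1$, that $\|x_n\|\le t_n<1$ and that $\|\Delta_{n-1}\|\le s_{n-1}$. By Lemmas 1 and 2, $F'(x_n)$ is onto, and a least-norm correction satisfies
$$\|F(x_n)\|\le s_{n-1}^q/q,\qquad\|\Delta_n\|\le\|F(x_n)\|/b_n\le s_n,\qquad\|x_{n+1}\|\le t_{n+1}.\tag{14}$$
Induction gives convergence, (13) and $F(x^*)=0$. On a safe orbit $s_n=O(s_{n-1}^q)$, which gives the order. ∎

**Theorem 2.** Let $0<p<1$ and $B_0,c,k_0>0$ be given. In each case below there are real Banach spaces $X,Y$ and an operator $F:X\to Y$ that satisfies (a)–(d) for every $r$ and has the stated properties.

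(A) If $h\le h_*(p)$: some Altman sequence gives equality in both estimates (13) for all $n$.

(B) If $h>h_*(p)$: the spaces are finite-dimensional, $F'(x)$ is onto for every $x\in X$, and some Altman sequence is bounded but does not converge.

(C) If $h>h_*(p)$: the spaces are finite-dimensional, and after finitely many uniquely determined corrections the linear equation in (2) has no solution.

*Proof.* We use one scalar equation for each step of the iteration. The $n$th equation forces the $n$th correction to have length $s_n$. Meanwhile, the variables of the later equations move by the same length toward points where their own derivatives are as small as (c) permits.

Fix an admissible $h$. Let $Z_n=\mathbb R^{n+1}$ with the $\ell^1$ norm and coordinates $(\xi_0,\dots,\xi_{n-1},y)$. Write $\partial_k=\partial/\partial\xi_k$ and
$$a_k=(s_0,\dots,s_{k-1},0,\dots,0)\in Z_n,\qquad0\le k\le n.$$

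**Claim 4.** For each $n\ge0$ there is a function $f_n:Z_n\to\mathbb R$, whose derivative has Hölder constant at most $1$, such that $|f_n(0)|\le1$, $\|f_n'(0)\|=1$, and
$$f_n(a_k)+s_k\,\partial_kf_n(a_k)=0\qquad(k<n),\tag{15}$$
$$f_n(a_n)=-b_ns_n,\qquad\partial_yf_n(a_n)=b_n,\qquad|\partial_kf_n(a_n)|<b_n\quad(k<n).\tag{16}$$

Write $[v]_a=\min(\max(v,0),a)$. We take
$$f_0=y-s_0,\qquad f_1=y-\int_0^{\xi_0+y}[v]_{s_0}^p\,dv.$$
The strict inequality in (16) holds for $f_1$ because $h<1/2$.

*Construction for $n\ge2$.* Put $s=s_{n-1}$ and $t=t_{n-1}$. Then $s\le s_k\le t$ for $k\le n-2$. Put
$$m=\frac{(t+s)^p-s^p}{t},\qquad\kappa=\frac{s^p-ms}2.$$
The number $\mu=ms^{1-p}=(N_n^p-1)/(N_n-1)$ is at most $N_n^{p-1}\le1$. Hence $\kappa\ge0$, and (8) gives $u_n>1+p\mu\ge q(1+\mu)/2$. In other words,
$$0\le\kappa\le s^p-\kappa<b_n.\tag{17}$$
By concavity $(t+s)^p-t^p\le ms$, so
$$ms+2\kappa=s^p,\qquad mt+2\kappa\le t^p.\tag{18}$$

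Let $\lambda=2^{-1/(1-p)}<\frac12$ and $w=\lambda/(1-\lambda)<1$. Then
$$1-w+w/\lambda=2,\qquad 1-w+w\lambda=1-\lambda,\qquad2\lambda=\lambda^p,\qquad2(1-\lambda)\le3^p.\tag{19}$$
Only the last relation needs proof. It reads $3^p+2^{-p/(1-p)}\ge2$. For $p\le\frac12$, the two terms are at least $1+p$ and $1-p$, the latter because $2^x\le1+x$ on $[0,1]$. For $\frac12\le p\le\frac7{11}$, their sum is at least $\sqrt3+2^{-7/4}>2$. For $p\ge\frac7{11}$ we have $3^p>2$.

With $\sigma=\xi_0+\dots+\xi_{n-2}$ and $\tau=\xi_{n-1}$, define
$$P(\sigma,y)=m\big\{(1-w)[\sigma-y]_t+w[\sigma-y/\lambda]_t\big\},\qquad\chi(x)=\int_0^x(2[v]_1-1)\,dv.$$
Set $f_n=y-g$, where
$$g=\int_0^{\tau+y}[v]_s^p\,dv+\int_0^yP(\sigma,v)\,dv+\kappa(s-\tau)+\kappa s\sum_{k\le n-2}\chi(\xi_k/s_k).$$
The partial derivatives are
$$g_\tau=[\tau+y]_s^p-\kappa,\qquad g_y=[\tau+y]_s^p+P,\qquad\partial_kg=Q+\frac{\kappa s}{s_k}\chi'(\xi_k/s_k)\quad(k\le n-2),$$
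where
$$Q=m\big\{(1-w)H(\sigma,y)+w\lambda H(\sigma,y/\lambda)\big\},\qquad H(\sigma,y)=[\sigma]_t-[\sigma-y]_t.$$

*The prescribed values.* Note that $\chi(0)=\chi(1)=0$, $\chi'(0)=-1$, $\chi'(1)=1$, and $Q=0$ when $y=0$. For $k<n$ we get $g(a_k)=\kappa s$ and $\partial_kg(a_k)=-\kappa s/s_k$, which is (15). At $a_n$,
$$g=s^q/q=b_ns_n,\qquad g_y=s^p+mt=t_n^p,\qquad g_\tau=s^p-\kappa,\qquad\partial_kg=\kappa s/s_k\quad(k\le n-2).$$
So (16) follows from (17). At the origin $g_y=0$, while $g$ and its other partial derivatives are at most $\kappa<1$ in absolute value.

*The Hölder condition.* Take two points at distance $d$, and let $\delta$ denote the increment between them. Then $|\delta\sigma|+|\delta\tau|+|\delta y|\le d$. The dual norm is the maximum norm, so we must bound the increment of each partial derivative by $d^p$. This is clear for $g_\tau$. By concavity, a piecewise affine bound need only be compared with $d^p$ at the ends of its pieces.

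For $g_y$, first observe that
$$|\delta P|\le m\{(1-w)\min(d,t)+w\min(d/\lambda,t)\}.$$
At $d=\lambda t$ this bound equals $2\lambda mt\le(\lambda t)^p$. For $d\ge t$ it equals $mt\le t^p$. Thus $|\delta P|\le d^p$. This settles the matter unless both summands of $g_y$ change in the same direction.

In that case, order the points so that both summands increase. The first increases by at most $\alpha^p$, where $\alpha=\min(s,\delta\tau+\delta y)>0$. The function $P$ takes values in $[0,mt]$ and is $m$-Lipschitz in $\sigma$. In $y$ it is nonincreasing and, by (19), $2m$-Lipschitz. Hence $\delta P\le m\gamma$, where $\gamma=\min(t,|\delta\sigma|+|\delta y|-\delta y)$. Now $\alpha+\gamma\le d$, and concavity gives
$$(\alpha+\gamma)^p-\alpha^p\ge(s+\gamma)^p-s^p\ge m\gamma.$$
Therefore $\delta g_y\le d^p$.

For $\partial_kg$, the term containing $\chi'$ changes by at most $2\kappa\min(d/s,1)$. The function $H$ is $1$-Lipschitz in each variable, so $|\delta Q|\le md$. By (18), this gives $|\delta\partial_kg|\le d^p$ for $d\le t$.

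For $d\ge t$ we use $|H|\le t$ and the estimate $|\delta H|\le(d+t)/2$. To verify the estimate, let $\alpha_1,\alpha_2\le t$ be the absolute increments of $[\sigma]_t$ and $[\sigma-y]_t$. Unless these two terms move in opposite directions, $|\delta H|\le t$. If they do, then $|\delta y|\ge\alpha_1+\alpha_2$. Hence $d\ge2\alpha_1+\alpha_2$, and $\alpha_1+\alpha_2\le(d+t)/2$. Consequently
$$|\delta\partial_kg|\le m\Big\{(1-w)\min\Big(\frac{d+t}2,2t\Big)+2w\lambda t\Big\}+2\kappa.$$
At $d=t$ this is at most $mt+2\kappa\le t^p$. For $d\ge3t$ it equals $2(1-\lambda)mt+2\kappa$, which is at most $(3t)^p$ by (18) and (19). It is affine in between. Claim 4 is proved.

*Proof of (A).* Let $X$ be the $\ell^\infty$-sum of the spaces $Z_n$, let $Y=\ell^\infty$, and put $F(x)=(f_n(x^{(n)}))_{n\ge0}$. The bounds of Claim 4 are uniform in $n$. By Lemma 2, $F$ is therefore Fréchet differentiable from $X$ into $Y$, and (a) and (c) hold with $B_0=c=1$. Condition (d) holds because one can minimize in each component separately.

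In component $n$, let the sequence run through $a_0,\dots,a_n$, and then continue by least-norm corrections for $f_n$. By (15), every step solves (2). By (16) and (14), each component of $\Delta_k$ has norm at most $s_k$. On the other hand, (16) for $f_k$ shows that every solution of (2) at index $k$ has norm at least $s_k$. So we have an Altman sequence with $\|\Delta_k\|=s_k$.

For $j>k$, the components $n\ge j$ show that $\|x_j-x_k\|=t_j-t_k$. Letting $j\to\infty$ proves (A).

*Proof of (B).* By rescaling and enlarging $k_0$, it suffices in (B) and (C) to find examples with $B_0ck_0^p$ arbitrarily close to $h_*$. We use the orbit of $h_*$ and the corresponding functions $f_n$. Fix a large $K$, so that $t_K$ is close to $1$. On $\mathbb R^2$ with the $\ell^1$ norm, put
$$\varphi(\sigma,y)=t_K^p\,y-\frac12\int_{\sigma-y}^{\sigma+y}|v|^p\,dv.$$
Its derivative has Hölder constant at most $1$, and $\|\varphi'(0)\|=t_K^p$. On the line $y=0$ we have $\varphi=\varphi_\sigma=0$. At $\zeta=(t_K,0)$ both $\varphi$ and $\varphi'$ vanish, and $\varphi$ is smooth near $\zeta$.

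Let $\psi$ be smooth, equal to $1$ near the closed unit ball and to $0$ outside the ball of radius $2$. For a fixed polynomial $\pi$ and $0<\rho<s_{K-1}/2$, define
$$\varphi_\rho(\zeta+\rho v)=(1-\psi(v))\,\varphi(\zeta+\rho v)+\rho^2\psi(v)\pi(v).$$
As $\rho\to0$, the difference $\varphi_\rho-\varphi$ has first derivatives $O(\rho)$ and second derivatives $O(1)$. Thus $\varphi_\rho'$ has Hölder constant $1+O(\rho^{1-p})$.

Take $F=(f_0,\dots,f_{K-1},\varphi_\rho)$ on the corresponding finite $\ell^\infty$-sum. Its constants are
$$B_0=t_K^{-p},\qquad c=1+O(\rho^{1-p}),\qquad k_0^p=h_*.$$
Let the first $K$ components move as in (A), and let the last run through $(t_k,0)$ for $0\le k\le K$. As before, the first $K$ corrections have least norm.

Choose $\pi(v)=1-v_2+v_2^2$. From index $K$ on, take least-norm corrections in every component. The last component then alternates between $\zeta$ and $\zeta+(0,\rho)$, and the others stay bounded by (14).

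Finally, adjoin to each component a new $\ell^1$ coordinate, and add to its function that coordinate times a positive constant smaller than $\min(b_K,\rho)$. This makes $F'$ onto everywhere. It does not change the norms of the derivatives at the points $a_n\in Z_n$ or on the cycle, so the preceding argument still applies. This proves (B).

*Proof of (C).* Take the same $F$ with $\pi=1$ and without the extra coordinates. The last component of (2) is then unsolvable at $x_K$. Put $v_k=\Delta_k/s_k$ for $k<K$. Choose $1>\alpha_0>\dots>\alpha_K$ so close to $1$ that
$$|\partial_jf_k(a_k)|<\alpha_Kb_k\qquad(j<k<K).$$
This is possible by (16). On $\tilde X=\mathbb R^K\times X$, with norm $\sum|\eta_k|+\|x\|$, define
$$T(\eta,x)=\sum_{k<K}\alpha_k\eta_kv_k+\alpha_Kx,\qquad\tilde F=F\circ T.$$
Since $\|T\|\le1$, the Hölder constant does not increase. The constants $B_0$ and $k_0$ increase by at most the factor $1/\alpha_K$.

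Suppose $T\tilde x_k=x_k$ with $k<K$, and let $e_j$ be the unit vectors of $\mathbb R^K$. Component $k$ of $\tilde F'(\tilde x_k)$ has absolute value $\alpha_kb_k$ at $e_k$. Its absolute value at every other $e_j$, and its norm on $X$, are strictly smaller. Hence $(s_k/\alpha_k)e_k$ is the unique least-norm solution of that scalar equation. It solves the whole system (2), since $T$ maps it to $\Delta_k$.

The iteration is therefore forced to reach a point $\tilde x_K$ with $T\tilde x_K=x_K$, where (2) has no solution. ∎

By (A) and (7), the error at $h=h_*(p)$ can be of exact order $n^{-p/(1-p)}$. Uniform convexity excludes this and enlarges the range of convergence. For the orbit of a number $h<1$, put
$$J=\int_0^{s_1}\big(s_0^p+v^p-(s_0+v)^p\big)\,dv=s_1+\frac{s_1^q-t_2^q}{q}>0.\tag{20}$$

**Theorem 3.** Let $0<p<1$ and let $X$ be uniformly convex. There is $h_X>h_*(p)$, depending only on $p$ and the modulus of convexity of $X$, with the following property. If (a)–(c) hold with $h\le h_X$ and $r\ge r_0$, then the Altman sequence is well defined and converges to a solution of (1) with R-order at least $1+p$.

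If $X$ is a Hilbert space, the condition $h\le h_X$ may be replaced by the following one: $t_2<1$, and the pair $\big((t_3^2-2s_0J)^{1/2},\,s_2\big)$ is safe.

*Proof.* Least-norm corrections exist and are unique whenever the derivative is onto. Suppose $t_2<1$, as is the case for $h$ near $h_*$. Then (14) holds for $n=1,2$. Put $L=F'(0)$, $W=\Delta_1+\Delta_2$ and $\Sigma=s_1+s_2$. By (2),
$$LW=-\big(F(x_2)-F(0)-Lx_2\big)-\big(F'(x_2)-L\big)\Delta_2.$$
Hence
$$\operatorname{dist}(W,\ker L)\le\|LW\|\le t_2^q/q+t_2^ps_2=\Sigma-J.\tag{21}$$
Minimality of the first correction gives $\operatorname{dist}(\Delta_0,\ker L)=\|\Delta_0\|$.

Put $\vartheta=J/(2\Sigma)$. If $\|\Delta_0\|\le(1-\vartheta)s_0$, then $\|x_3\|\le t_3-\vartheta s_0$. Otherwise, by (21), the vectors $\Delta_0/s_0$ and $W/\Sigma$ of the unit ball are at least $\vartheta$ apart. With $\delta_X$ the modulus of convexity, this gives
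$$\|x_3\|=\|\Delta_0+W\|\le t_3-2\min(s_0,\Sigma)\,\delta_X(\vartheta).$$
In both cases $\|x_3\|\le t_3-\gamma$, with one small $\gamma>0$ valid for all $h$ near $h_*$.

For $h=h_*$ the pair $(t_3-\gamma,s_2)$ is safe, since by monotonicity its orbit has limit at most $1-\gamma$. By Lemma 3(i), this pair remains safe for some $h=h_X>h_*$. For smaller $h$, enlarge $k_0$ until $h=h_X$. Now apply (14) along the orbit of the safe pair.

In a Hilbert space $\Delta_0\perp\ker L$, so (21) gives $\langle\Delta_0,W\rangle\le s_0(\Sigma-J)$. Hence $\|x_3\|^2\le t_3^2-2s_0J$, and we conclude in the same way. ∎

## APPLICATIONS

**Example 1.** Let $p=1/2$, the exponent used in the examples of [1]. Condition (3) forces $h<0.372$, and (4) reads $h\le\sqrt2/3=0.4714\ldots$.

For $h=0.488$, the recursion (5) gives $u_5=1.317\ldots<u_6=1.318\ldots$. For $h=0.489$ it gives $u_8=0.926\ldots$. By Lemma 3,
$$0.488<h_*(1/2)<0.489.$$
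Thus Theorem 1 applies for $h\le0.488$, while for $h=0.489$ the iteration can fail in finite dimensions.

For $h=0.49$ we find $(t_3^2-2s_0J)^{1/2}<0.4877$ and $s_2<0.10797$. The orbit starting from $(t_3,s_2)=(0.4877,\,0.10797)$ has $u_7=1.255\ldots<u_8=1.257\ldots$, so this pair is safe. By Theorem 3, the condition $h\le0.49$, with $r\ge r_0$, suffices when $X$ is a Hilbert space. By Theorem 2, it does not suffice in general Banach spaces.

**Example 2.** Let $f\in C[0,1]$. On $X=C[0,1]\times\mathbb R$, with norm $\|x\|_\infty+|a|$, define $F:X\to C[0,1]$ by
$$F(x,a)(t)=x(t)-at+\int_0^t(t-v)\,x(v)|x(v)|^{1/2}\,dv-f(t).$$
For smooth $f$, equation (1) is the problem $x''+x|x|^{1/2}=f''$, $x(0)=f(0)$, with free initial slope.

Since the integral operator is of Volterra type, every derivative of $F$ is onto and has a one-dimensional kernel. Hence (d) holds. At the origin we may take $p=1/2$, $B_0=1$, $c=3/4$ and $k_0=\|f\|_\infty$.

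With these constants, (3) requires $\|f\|_\infty<0.247$. Theorem 1 shows that every Altman sequence from the origin converges to a solution whenever $\|f\|_\infty\le0.423$.
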